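# An Elementary Analysis of Gradient Descent in RKHS with Importance Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are costly, one can collect a large pool of inputs and label only the informative ones. Murata and Suzuki proved that gradient descent in a reproducing kernel Hilbert space (RKHS), combined with their labeling scheme CRED, attains the optimal rate for every smoothness level $r\in(0,1]$ and a faster rate under low noise. We give a short, self-contained proof of this theorem. Its only probabilistic tools are Markov's inequality and the variance of an average. Operator concentration is replaced by a second moment computation for a product of random contractions, and only lower bounds on empirical covariances are needed. We also show that the requirement on the pool size, which the original statement leaves implicit, cannot be dropped.

## 1 Introduction

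In many regression problems, inputs are plentiful and labels are not. In *importance labeling*, a learner sees $N$ inputs, chooses $n\le N$ of them to be labeled, and fits a predictor to the result.

Murata and Suzuki (2021), cited below as [MS], studied this problem for least squares in an RKHS. Their algorithm CRED-GD samples inputs according to their contribution to the effective dimension and then runs gradient descent on a reweighted loss. Let $r$ be the smoothness of the target, $\alpha$ the decay exponent of the spectrum, and $\sigma^2$ the noise level. Their main result, Theorem 4.4, shows that with a large pool the squared error is

$$\widetilde O\Big((\sigma^2/n)^{\frac{2r\alpha}{2r\alpha+1}}+n^{-2r\alpha}\Big).$$

The proof passes through eight auxiliary lemmas and imports several results from the kernel literature. We know of no other proof. In this paper we derive the theorem directly from two elementary lemmas, one probabilistic and one deterministic.

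### Main Contributions

- We prove the main theorem of [MS] for all $r\in(0,1]$, $\alpha>1$ and $\sigma\ge0$. As in [MS], the pool is finite, the sampling probabilities are computed from it, and the dependence on the confidence level is polylogarithmic.
- We obtain the required covariance bound without a matrix concentration inequality. One lemma handles both the pool and the labeled sample.
- We treat $r\le1/2$ and $r>1/2$ by the same argument. Smoothness enters once, through a scalar inequality.

Table 1 compares the two proofs. The price of the simplification is a higher power of $\log(n/\delta)$ inside $\widetilde O$.

| Task | [MS] | This paper |
|---|---|---|
| Comparing covariances | Operator Bernstein inequality | Markov's inequality for a product of contractions |
| Reference function | Population gradient descent path, with bounds of Lin and Rosasco (2017) | Population ridge solution |
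| The range $r>1/2$ | Cordes inequality and fractional norms of the path | No extra step |
| Empirical effective dimension | A variant of Proposition 10 of Rudi and Rosasco (2017), and Bernstein's inequality | One scalar exponential moment |
| Residuals | Uniform bounds and Bernstein's inequality | One second moment |

*Table 1: Ingredients of the two proofs.*

### Related Work

The works below are cited for credit. None of their results is assumed.

**Kernel Regression.** Comparison with the population ridge solution is classical (Smale and Zhou, 2007; Caponnetto and De Vito, 2007). So is the treatment of gradient descent as a spectral filter (Yao et al., 2007). The decomposition that begins our Lemma A.2 also appears in [MS]. The observation that least squares needs only a lower bound on the sample covariance is emphasized by Oliveira (2016).

**Elementary Analyses.** The closest work in spirit is that of Mourtada and Rosasco (2022), who avoid matrix concentration by exchangeability. They treat ridge regression on an i.i.d. labeled sample, and their bias bound has the right order only up to $r=1/2$ in our notation. Their result does not cover gradient descent or sampling from a pool.

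**Leverage Score Sampling.** The scores used by CRED are ridge leverage scores (Alaoui and Mahoney, 2015; Rudi et al., 2018). The cancellation between a score and its importance weight is the standard reason for sampling this way (Cohen and Migliorati, 2017), and it also drives [MS].

**Products of Contractions.** Our Lemma A.1 combines two known ideas. The first is the mean square contraction of randomized Kaczmarz iterations (Strohmer and Vershynin, 2009; see also Huang et al., 2022). The second is an inequality of Sen (2011, Lemma 2) for products of projections, which we use for positive contractions. Similar telescoping appears in the analysis of the Widrow–Hoff rule (Cesa-Bianchi et al., 1996). Anshu et al. (2016) likewise deduce a spectral gap for a sum from the contraction of a product. The conclusion of Lemma A.1 is weaker, by a logarithm, than what matrix concentration gives (Tropp, 2015). Its merit is its proof.

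## 2 Problem Settings and Assumptions

### 2.1 Kernel Regression with Importance Labeling

The pool $Z_N=\{(x_j,y_j)\}_{j=1}^N$ consists of independent copies of a pair $(x,y)$, with input law $\rho_{\mathcal X}$ and regression function $f_*(x)=\mathbb E[y\mid x]$. The learner sees all inputs and makes $n\le N$ label queries. It returns an element $g$ of a separable RKHS $H$ with measurable kernel $K$. Its error is $\|Sg-f_*\|_{L^2}^2$, where $S:H\to L^2=L^2(\rho_{\mathcal X})$ is the natural map.

**Notation.** Put $K_x=K(x,\cdot)$, so that $S^*u=\mathbb E[u(x)K_x]$, and let

$$\Sigma=S^*S=\mathbb E[K_x\otimes K_x],\qquad \mathcal L=SS^*,\qquad \Sigma_N=\frac1N\sum_{j=1}^NK_{x_j}\otimes K_{x_j}.$$

For a positive operator $U$, write $U_\lambda=U+\lambda I$ and $\|h\|_U^2=\langle h,Uh\rangle$. Unmarked norms are those of $H$ or operator norms, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Recall that $U\preceq cW$ implies $W^{-1}\preceq cU^{-1}$ for positive invertible operators.

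For a confidence parameter $\delta\in(0,1)$, we set

$$L=\log(4n/\delta)>1,\qquad c=6L.$$

The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $L$ and constants that depend on the problem parameters.

### 2.2 Theoretical Assumptions

The following assumptions are those of [MS] and hold throughout.

**Assumption 1** (Bounded features). $\|K_x\|\le\kappa$ almost surely.

**Assumption 2** (Smoothness). $f_*=\mathcal L^r\phi$, where $r\in(0,1]$, $R>0$ and $\|\phi\|_{L^2}\le R$.

**Assumption 3** (Spectral decay). $\tau:=\mathrm{Tr}(\Sigma^{1/\alpha})<\infty$ for some $\alpha>1$.

**Assumption 4** (Noise). $\mathbb E(y-f_*(x))^2\le\sigma^2$, and $|y|\le M$ almost surely.

The variance condition can be read on average, as we read it here, or pointwise, as $\mathrm{Var}(y\mid x)\le\sigma^2$. The last estimate in the proof of Lemma A.7 of [MS] uses the pointwise reading. Our theorem covers both.

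## 3 Algorithm

**Underlying Ideas.** CRED draws each query from an equal mixture of the uniform distribution and the leverage score distribution on the pool. The uniform half bounds the importance weights, which keeps gradient descent stable. The other half bounds every weighted score by twice the average score. Apart from unbiasedness, these are the only properties of the scheme that we use.

**Concrete Algorithm.** CRED-GD has parameters $\eta>0$, $\lambda>0$ (called $\lambda_q$ in [MS]) and $T\ge1$.

1. Compute
$$\hat\ell_j=\|K_{x_j}\|^2_{\Sigma_{N,\lambda}^{-1}},\qquad \hat{\mathcal N}=\frac1N\sum_j\hat\ell_j,\qquad q_j=\frac{\hat\ell_j+\hat{\mathcal N}}{2N\hat{\mathcal N}},\qquad w_j=\frac1{Nq_j}.$$
If $\hat{\mathcal N}=0$, take $q$ uniform.
2. Draw $j(1),\dots,j(n)$ independently from $q$, query their labels, and form
$$A=\frac1n\sum_iw_{j(i)}K_{x_{j(i)}}\otimes K_{x_{j(i)}},\qquad b=\frac1n\sum_iw_{j(i)}y_{j(i)}K_{x_{j(i)}}.$$
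3. Starting from $g_0=0$, iterate $g_t=g_{t-1}-\eta(Ag_{t-1}-b)$ and return $g_T$.

The two properties above read

$$w_j\le2,\qquad w_j\hat\ell_j\le2\hat{\mathcal N}.\tag{1}$$

We always take $\eta\le1/(2\kappa^2)$, so that $0\preceq\eta A\preceq I$.

## 4 Generalization Error Analysis

The proofs for this section are in Appendix B. We compare $g_T$ with the population ridge solution $f_\lambda=S^*\mathcal L_\lambda^{-1}f_*$. Writing $\Delta=f_*-Sf_\lambda$ and $a=\|\Delta\|_{L^2}$, we have

$$\|Sg_T-f_*\|_{L^2}^2\le2a^2+2\|g_T-f_\lambda\|_\Sigma^2.\tag{2}$$

**Proposition 4.1** (Bias bound). *We have*

$$a\le R\lambda^r,\qquad S^*\Delta=\lambda f_\lambda,\qquad \|\lambda f_\lambda\|_{\Sigma_\lambda^{-1}}\le a.$$

The second term of (2) is controlled by the following quantities.

**Definition 4.1.** Let $\ell(x)=\|K_x\|^2_{\Sigma_\lambda^{-1}}$, and put

$$\mathcal N=\mathbb E\,\ell(x)=\mathrm{Tr}(\Sigma\Sigma_\lambda^{-1}),\qquad V=\mathbb E[\ell(x)\mathrm{Var}(y\mid x)],\qquad d=2\mathcal N+\frac{\kappa^2L}{\lambda N}.$$

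**Lemma 4.2.** *We have $\ell(x)\le\kappa^2/\lambda$ almost surely, and $\mathcal N\le\tau\lambda^{-1/\alpha}$.*

**Proposition 4.3** (Variance bound). *Let $\theta=2+\lambda\eta T+(\lambda\eta T)^{-1}$. If $N\ge3L\kappa^2/\lambda$ and $n\ge c^2d$, then there is an event $\mathcal A$ with $P(\mathcal A)\ge1-\delta$ such that*

$$\mathbb E\big[\|g_T-f_\lambda\|_\Sigma^2\mid\mathcal A\big]\le6c^4\theta^2\Big(a^2+\frac{\sigma^2d}n+\frac VN\Big).$$

We balance the two bounds with the parameters of [MS].

**Definition 4.2** (Number of iterations). Let $t_\eta^*=\lceil1/(\eta\lambda_*)\rceil$, where

$$\lambda_*=\omega\left[\Big(\frac{\sigma^2\tau}n\Big)^{\frac\alpha{2r\alpha+1}}+\Big(\frac{R^2\tau}n\Big)^\alpha+\lambda_N\right],$$

$$\lambda_N=\Big(\frac{\kappa^2\sigma^2+\kappa^2M^2/N+\kappa^{4r}R^2/N}{nN}\Big)^{\frac1{1+2r}}+\frac{\kappa^2R^2}{nN}+\frac{\kappa R}{\sqrt n\,N}.$$

Here $\omega=\widetilde O(1)$ is the logarithmic factor left unspecified in [MS]. Any such factor with $\omega\ge\max\{1,(4c^2/R^2)^\alpha\}$ will do.

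**Theorem 4.4** (Generalization error of CRED-GD). *Let $\eta=\Theta(1/\kappa^2)$ be at most $1/(2\kappa^2)$. Take $\lambda=\lambda_*$ and $T=\widetilde\Theta(t_\eta^*)$, and suppose that*

$$N\ge c^3\kappa^2/\lambda_*.\tag{3}$$

*Then there is an event $\mathcal A$ with $P(\mathcal A)\ge1-\delta$ such that*

$$\mathbb E\big[\|Sg_T-f_*\|_{L^2}^2\mid\mathcal A\big]\le13c^4\theta^2(R^2+L+2+\nu)\,\lambda_*^{2r}=\widetilde O(\lambda_*^{2r}).$$

*Here $\nu=1$ if $\mathrm{Var}(y\mid x)\le\sigma^2$ almost surely (in particular if $\sigma=0$), or if $N\ge\kappa^2\sigma^2\lambda_*^{-1-2r}$. Otherwise $\nu=M^2/\sigma^2$.*

As $N\to\infty$ we have $\lambda_N\to0$, and the rate displayed in Section 1 follows.

*Remark* (Relation to the original statement). Condition (3) is the hypothesis $N\ge\widetilde\Omega(1+\kappa^2/\lambda_q)$ of Proposition 4.3 of [MS], from which their theorem is deduced. Their Table 1 also requires a large $N$, but their theorem does not repeat the condition. Section 5 shows that the theorem is false without it. Adding $c^3\kappa^2/N$ to $\lambda_N$ makes the condition automatic.

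*Remark* (Bounded labels). The bound $|y|\le M$ is used only in the last case of the theorem. In the cases with $\nu=1$, second moments suffice.

*Remark* (Ridge regression). The weighted ridge estimator satisfies $A_\lambda^{-1}b-f=A_\lambda^{-1}(b-Af-\lambda f)$ for every $f$. Hence Lemma A.2, and with it the theorem, holds for this estimator with $\theta^2=2$.

## 5 Necessity of the Conditions on the Pool

Neither qualification in Theorem 4.4 is an artifact of our method. The following proposition is proved in Appendix C and is not used elsewhere.

**Proposition 5.1.**

(a) *Without (3), the bound $\widetilde O(\lambda_*^{2r})$ fails for a fixed noiseless distribution satisfying Assumptions 1–4.*

(b) *Under (3) and only the averaged variance bound, the hidden constant cannot be independent of $\sigma$.*

## Conclusion and Future Work

The guarantee for CRED-GD follows from a lower bound on two empirical covariances, a deterministic estimate for gradient descent, and one second moment. We have not treated the random features extension of [MS]. It would also be interesting to remove the logarithmic loss in Lemma A.1 by an equally short argument.

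## A Auxiliary Results

The first lemma rests on the following idea. One pass of stochastic gradient steps over a sample shrinks every direction of large population variance. The same pass barely moves a direction of small empirical variance. Hence no direction can be of both kinds.

**Lemma A.1** (Covariance lower bound). *Let $v_1,\dots,v_m$ be bounded i.i.d. vectors in $H$. Put $C=\mathbb E[v_1\otimes v_1]$ and $\hat C=\frac1m\sum_iv_i\otimes v_i$. Let $\lambda>0$ and $L\ge1$, and suppose that $\|v_1\|^2_{C_\lambda^{-1}}\le m/(3L)$ almost surely. Then, with probability at least $1-4\,\mathrm{Tr}(CC_\lambda^{-1})e^{-L}$,*

$$C_\lambda\preceq6L\,\hat C_\lambda.$$

*Proof.* It suffices to prove

$$C\preceq2L\hat C_\lambda+\tfrac12C_\lambda,\tag{4}$$

since this rearranges to $C_\lambda\preceq4L\hat C_\lambda+2\lambda I\preceq6L\hat C_\lambda$. Put $\gamma=L/m$ and $D=C^{1/2}C_\lambda^{-1/2}$. Then $\|D\|\le1$ and

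$$\|D\|_{\rm HS}^2=\mathrm{Tr}(CC_\lambda^{-1})=\mathbb E\|v_1\|^2_{C_\lambda^{-1}}\le\frac1{3\gamma}.$$

If $\gamma>2/3$, this gives $C\preceq\frac12C_\lambda$, and (4) holds. Otherwise define

$$Q_i=\gamma\,C_\lambda^{-1/2}(v_i\otimes v_i+\lambda I)C_\lambda^{-1/2},\qquad \Pi=(I-Q_1)\cdots(I-Q_m).$$

The $Q_i$ are independent, with $\mathbb EQ_i=\gamma I$ and $0\preceq Q_i\preceq(\frac13+\gamma)I\preceq I$.

*The product is small.* We have $\mathbb E(I-Q_i)^2\preceq\mathbb E(I-Q_i)=(1-\gamma)I$. Thus $\mathbb E\|B(I-Q_i)\|_{\rm HS}^2\le(1-\gamma)\|B\|_{\rm HS}^2$ for every fixed Hilbert–Schmidt operator $B$. Removing the factors one at a time from the right gives

$$\mathbb E\|D\Pi\|_{\rm HS}^2\le(1-\gamma)^m\|D\|_{\rm HS}^2\le e^{-L}\,\mathrm{Tr}(CC_\lambda^{-1}).$$

By Markov's inequality, $\|D\Pi\|\le\frac12$ with the stated probability.

*The sum controls the displacement.* For $0\preceq Q\preceq I$ and $h,z\in H$, the inequality $Q^2\preceq Q$ gives

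$$\|h-(I-Q)z\|^2\le\|h-z\|^2+2\langle h-z,Qz\rangle+\|z\|_Q^2=\|h-z\|^2+\|h\|_Q^2-\|h-z\|_Q^2.$$

Drop the last term, start from $z=h$, and apply the factors of $\Pi$ in turn. This yields $\|h-\Pi h\|^2\le\sum_i\|h\|_{Q_i}^2$.

Whenever $\|D\Pi\|\le\frac12$, we therefore have, for all $h$,

$$\|Dh\|^2\le2\|h-\Pi h\|^2+2\|D\Pi h\|^2\le2\sum_i\|h\|_{Q_i}^2+\tfrac12\|h\|^2.$$

For $h=C_\lambda^{1/2}u$ this reads $\|u\|_C^2\le2L\|u\|^2_{\hat C_\lambda}+\frac12\|u\|^2_{C_\lambda}$, which is (4). ∎

**Lemma A.2** (Gradient descent). *With $\theta$ as in Proposition 4.3, every $f\in H$ satisfies*

$$\|g_T-f\|_{A_\lambda}^2\le\theta^2\Big(\|b-Af\|^2_{A_\lambda^{-1}}+\|\lambda f\|^2_{A_\lambda^{-1}}\Big).$$

*Proof.* Let $\beta=\lambda\eta T$ and $p(s)=\eta\sum_{t=0}^{T-1}(1-\eta s)^t$. Unrolling the iteration gives

$$g_T-f=p(A)(b-Af)-(I-\eta A)^Tf.$$

For $0\le s\le1/\eta$ we have $sp(s)\le1$ and $0\le\eta T(1-\eta s)^T\le p(s)\le\eta T$. Hence

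$$(s+\lambda)p(s)\le1+\beta,\qquad(s+\lambda)(1-\eta s)^T\le(1+\beta^{-1})\lambda.$$

By the spectral theorem for $A$,

$$\|g_T-f\|_{A_\lambda}\le(1+\beta)\|b-Af\|_{A_\lambda^{-1}}+(1+\beta^{-1})\|\lambda f\|_{A_\lambda^{-1}}.$$

The two coefficients sum to $\theta$, and the claim follows. ∎

## B Proof of Main Results

**Proof of Proposition 4.1.** Since $Sf_\lambda=\mathcal L\mathcal L_\lambda^{-1}f_*$, we have

$$\Delta=\lambda\mathcal L_\lambda^{-1}f_*=\lambda\mathcal L_\lambda^{-1}\mathcal L^r\phi.$$

The first claim follows from $\lambda^{1-r}s^r\le s+\lambda$ for $s\ge0$. Applying $S^*$ gives the second. The third follows from the second, because $\|\Sigma_\lambda^{-1/2}S^*\|^2=\|\Sigma\Sigma_\lambda^{-1}\|\le1$. ∎

**Proof of Lemma 4.2.** The first claim follows from $\Sigma_\lambda\succeq\lambda I$. For the second, sum $s/(s+\lambda)\le\min\{1,s/\lambda\}\le(s/\lambda)^{1/\alpha}$ over the eigenvalues of $\Sigma$. ∎

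**Proof of Proposition 4.3.**

*Step 1: the event.* Let $\mathcal G$ be the event, determined by the pool, that

$$\Sigma_\lambda\preceq c\,\Sigma_{N,\lambda}\qquad\text{and}\qquad\frac1N\sum_j\ell(x_j)\le d.$$

Lemma A.1 applies to the vectors $K_{x_j}$, since $\ell\le\kappa^2/\lambda\le N/(3L)$. So the first condition fails with probability at most $4\mathcal Ne^{-L}$.

The variables $u_j=\lambda\ell(x_j)/\kappa^2$ lie in $[0,1]$, so $\mathbb Ee^{u_j}\le1+2\mathbb Eu_j\le e^{2\mathbb Eu_j}$. The second condition fails exactly when $\sum_ju_j>2N\mathbb Eu_1+L$. By Markov's inequality for $\exp(\sum_ju_j)$, this has probability at most $e^{-L}$.

On $\mathcal G$ we have $\hat\ell_j\le c\,\ell(x_j)$. Together with (1), this gives

$$\mathrm{Tr}(\Sigma_N\Sigma_{N,\lambda}^{-1})=\hat{\mathcal N}\le cd,\qquad w_j\hat\ell_j\le2cd\le\frac n{3L}.\tag{5}$$

Given a pool in $\mathcal G$, we can thus apply Lemma A.1 to the i.i.d. vectors $\sqrt{w_{j(i)}}\,K_{x_{j(i)}}$, for which $C=\Sigma_N$ and $\hat C=A$. The event

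$$\mathcal A=\mathcal G\cap\{\Sigma_{N,\lambda}\preceq cA_\lambda\}$$

therefore satisfies

$$1-P(\mathcal A)\le(1+4\mathcal N+4cd)e^{-L}\le2ne^{-L}=\delta/2,$$

where we used $4\mathcal N+4cd\le(2+4c)d\le c^2d\le n$.

*Step 2: reduction to the residual.* On $\mathcal A$ we have $\Sigma\preceq c^2A_\lambda$ and $A_\lambda^{-1}\preceq c\,\Sigma_{N,\lambda}^{-1}\preceq c^2\Sigma_\lambda^{-1}$. Put $\xi=b-Af_\lambda$. Lemma A.2 and Proposition 4.1 give, on $\mathcal A$,

$$\|g_T-f_\lambda\|_\Sigma^2\le c^2\theta^2\Big(c\,\|\xi\|^2_{\Sigma_{N,\lambda}^{-1}}+c^2a^2\Big).\tag{6}$$

*Step 3: the second moment.* An average $\bar\zeta$ of $m$ independent copies of a Hilbert space vector $\zeta$ satisfies $\mathbb E\|\bar\zeta\|^2\le\|\mathbb E\zeta\|^2+\mathbb E\|\zeta\|^2/m$. We use this once for each stage of sampling.

Let $e_j=y_j-f_\lambda(x_j)$, so that $\mathbb E[e_j^2\mid x_j]=\mathrm{Var}(y_j\mid x_j)+\Delta(x_j)^2$. Given $Z_N$, the vector $\xi$ is the average of the i.i.d. vectors $w_{j(i)}e_{j(i)}K_{x_{j(i)}}$, whose mean is $\bar\xi=\frac1N\sum_je_jK_{x_j}$. On $\mathcal G$, by (5),

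$$\mathbb E\Big[\|\xi\|^2_{\Sigma_{N,\lambda}^{-1}}\,\Big|\,Z_N\Big]\le\|\bar\xi\|^2_{\Sigma_{N,\lambda}^{-1}}+\frac1{nN}\sum_jw_j\hat\ell_je_j^2\le c\,\|\bar\xi\|^2_{\Sigma_\lambda^{-1}}+\frac{2cd}{nN}\sum_je_j^2.$$

In turn, $\bar\xi$ is an average of $N$ i.i.d. vectors with mean $S^*\Delta=\lambda f_\lambda$. Hence

$$\mathbb E\|\bar\xi\|^2_{\Sigma_\lambda^{-1}}\le a^2+\frac{\mathbb E[\ell(x_1)e_1^2]}N\le a^2+\frac VN+\frac{\kappa^2a^2}{\lambda N}.$$

Since $\mathbb Ee_j^2\le\sigma^2+a^2$ and $\kappa^2/(\lambda N)+2d/n\le1$, the last two displays give

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\|\xi\|^2_{\Sigma_{N,\lambda}^{-1}}\Big]\le c\Big(2a^2+\frac{2\sigma^2d}n+\frac VN\Big).$$

As $\mathcal A\subseteq\mathcal G$, inequality (6) now yields

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|g_T-f_\lambda\|_\Sigma^2\big]\le c^4\theta^2\Big(3a^2+\frac{2\sigma^2d}n+\frac VN\Big).$$

Dividing by $P(\mathcal A)\ge\frac12$ proves the proposition. ∎

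**Proof of Theorem 4.4.** For $\lambda=\lambda_*$, Definition 4.2 and Lemma 4.2 give

$$\mathcal N\le\frac n{4c^2},\qquad\frac{\sigma^2\mathcal N}n\le\lambda^{2r},\qquad\frac{\kappa^2\sigma^2}{\lambda nN}\le\lambda^{2r}.\tag{7}$$

By (3) and the first inequality, $N\ge3L\kappa^2/\lambda$ and $c^2d\le n/2+1/6\le n$. So Proposition 4.3 applies. The other two inequalities give $\sigma^2d/n\le(2+L)\lambda^{2r}$. Combining (2) with Propositions 4.1 and 4.3, we obtain

$$\mathbb E\big[\|Sg_T-f_*\|_{L^2}^2\mid\mathcal A\big]\le13c^4\theta^2\Big((R^2+L+2)\lambda^{2r}+\frac VN\Big).$$

Next, $V/N\le\nu\lambda^{2r}$ in each case:

- If $\mathrm{Var}(y\mid x)\le\sigma^2$, then $V/N\le\sigma^2\mathcal N/n\le\lambda^{2r}$ by (7).
- If $N\ge\kappa^2\sigma^2\lambda^{-1-2r}$, then $V/N\le\kappa^2\sigma^2/(\lambda N)\le\lambda^{2r}$.
- Otherwise $\sigma>0$, and $V/N\le M^2\mathcal N/n\le(M^2/\sigma^2)\lambda^{2r}$ by (7).

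Finally, $1\le\lambda_*\eta t_\eta^*\le1+\eta\lambda_*=\widetilde O(1)$. Thus $T=\widetilde\Theta(t_\eta^*)$ gives $\theta=\widetilde O(1)$. ∎

## C Necessity of the Conditions on the Pool

**Proof of Proposition 5.1.** Both examples have positive integer inputs, the kernel $K(k,k')=\mathbf 1\{k=k'\}$, and the parameters $\kappa=M=1$, $\alpha=2$ and $N=2n$. The operator $\mathcal L$ is multiplication by $\rho_{\mathcal X}(k)$.

(a) Let $\rho_{\mathcal X}(k)=2^{-k}$ and $y=f_*(k)=1/k$. The assumptions hold with $\sigma=0$, $r=\frac12$ and $R^2=\pi^2/6$. Here $\lambda_*^{2r}=\widetilde O(n^{-3/2})$.

Choose $k$ with $1/(8N)<2^{-k}\le1/(4N)$. With probability at least $3/4$ the pool does not contain $k$, and then $g_T(k)=0$. Any event of probability at least $1/2$ meets this event in probability at least $1/4$. For $\delta=1/2$, the conditional error is therefore at least $1/(32Nk^2)$. This has order $1/(n\log^2n)$, which is not $\widetilde O(n^{-3/2})$.

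(b) Let $p=1/(4\sqrt N)$, $\rho_{\mathcal X}(1)=1-p$ and $\rho_{\mathcal X}(2)=p$. At input $1$, let $y=0$. At input $2$, let $y\in\{\pm1\}$ have mean $s\sqrt p$, where $s\in\{\pm1\}$. The assumptions hold with $r=R=1$, $\sigma^2=p$ and $1\le\tau\le\sqrt2$. Thus $\lambda_*=\widetilde\Theta(n^{-3/5})$, and (3) holds for large $n$. A constant independent of $\sigma$ would give an error of $\widetilde O(n^{-6/5})$.

The Hellinger affinity between the laws of the pool for the two signs is

$$\big(1-p+p\sqrt{1-p}\big)^N\ge1-Np^2=\tfrac{15}{16}.$$

Their total variation distance is therefore at most $\sqrt{1-(15/16)^2}<1/2$. So for one of the signs, $s\,g_T(2)\le0$ with probability at least $1/4$, and in that case the error is at least $p^2$. For $\delta=1/8$, the conditional error is at least $p^2/8=1/(128N)$, which is not $\widetilde O(n^{-6/5})$. ∎
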